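# The Existence of Deterministic, Strategyproof and Group Unanimous Peer Review Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We study conference peer review in the model of Xu, Zhao, Shi, Zhang and Shah. Each paper needs at least $\lambda$ reviewers who have no conflict with it, each reviewer ranks at most $\mu$ papers, and a deterministic rule outputs a ranking of all papers. Xu et al. gave a sufficient condition on the conflict graph for such a process to be strategyproof and group unanimous, and asked for an exact characterization. We prove that deciding whether such a process exists is NEXP-complete for every fixed $\lambda,\mu\ge3$. Hence, with no complexity assumption, neither existence nor non-existence always has a certificate that can be checked in polynomial time.

For the same loads, the hardness persists if the process only has to agree with noiseless reviewers on a vanishing fraction of ground-truth rankings. We also construct conflict graphs that admit strategyproof, group unanimous processes, none of which can be implemented in polynomial time. All our hard instances have dense conflict graphs.

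## 1. Introduction

Many reviewers at a conference are also authors, and their submissions compete with the papers they evaluate. A program chair would like a procedure in which no reviewer can move a paper with which she has a conflict, but which still follows the reviewers when they agree. Her first question is whether such a procedure exists for the conflicts at hand.

Xu et al. (2018) formalized this question. The conflicts form a bipartite graph between reviewers and papers. The chair chooses an assignment and a rule that merges the reviewers' rankings into one. The process is *strategyproof* if no reviewer can change the position of a paper with which she has a conflict. It is *group unanimous* if it respects, on papers that share a reviewer, every division into better and worse papers that no reviewer contradicts. We call a conflict graph *feasible* if both properties can be achieved within the workload limits, without assigning anyone a conflicting paper.

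The Divide-and-Rank algorithm of Xu et al. shows that a conflict graph is feasible if it splits into two disconnected parts of suitable sizes. This condition can be tested, and the process run, in polynomial time. Their paper closes by asking for the exact set of conflict graphs that permit strategyproofness. A constant rule is always strategyproof, so we read the question together with their efficiency requirement, group unanimity. One might hope for a richer notion of partition that covers all feasible graphs, or for a list of obstructions that covers all infeasible ones.

In this work we show that neither can exist in an efficiently checkable form. Let each paper need $\lambda\ge3$ reviews and let each reviewer accept up to $\mu\ge3$ papers. This includes the values $\lambda=3$, $\mu=6$ used in the experiments of Xu et al. We prove that feasibility is complete for nondeterministic exponential time (NEXP). Unlike NP-hardness, this is an unconditional lower bound: the problem lies outside both NP and coNP.

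The proof rests on a positive construction. We give a family of conflict graphs on which the final ranking is forced to split into "rooms" of eleven positions, each with one position left over. Certain papers must share out the leftover positions, and strategyproofness lets each of them depend on only some of the reports. Designing the process then amounts to winning a cooperative game with partial information.

The construction has two further consequences for $\lambda,\mu\ge3$. First, the hardness does not depend on the particular definition of unanimity. It is NEXP-hard to distinguish feasible graphs from graphs on which every strategyproof process almost always contradicts reviewers who report a uniformly random ground truth without noise. Second, a promise of feasibility does not make the chair's task tractable. On an explicit family of feasible graphs, every strategyproof and group unanimous rule decides a prescribed exponential-time problem. So no polynomial-time algorithm extends Divide-and-Rank to all feasible graphs.

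These are worst-case results about deterministic rules and general conflict graphs. The hard graphs are much denser than authorship graphs. Proposition 4.1 records that sparse conflicts cause no obstruction when there are spare reviewers.

## 2. Related Work

Mechanisms in which an agent cannot affect her own outcome were studied by de Clippel et al. (2008) for division, and by Alon et al. (2011) and Holzman and Moulin (2013) for selection. Kahng et al. (2018) consider rankings, and Olckers and Walsh (2022) survey the area. Most of this literature gives each agent exactly one conflict, so the question of which conflict graphs are feasible does not arise.

The closest work is that of Xu et al. (2018), whose model and axioms we use. Besides the sufficient condition above, they prove impossibility results for the stronger axiom of pairwise unanimity and for a particular review graph with three reviewers. Cembrano et al. (2023) study $n$ agents who each rank everyone. They show that strategyproofness is compatible with weak unanimity for $n\ge5$ and incompatible with pairwise unanimity. Their constructions treat the requirement that two agents never receive the same position as a coloring constraint. The same requirement drives our lower bound.

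The strongest hardness result we know of for strategyproof assignment is due to Dhull et al. (2022). For one-to-one authorship and loads of at least two, they prove that it is NP-hard to maximize reviewer–paper similarity among assignments that respect a two-part partition. That result concerns optimization within one class of mechanisms. Ours concerns existence among all deterministic mechanisms.

Elsewhere in social choice, Conitzer and Sandholm (2002) prove NP-completeness results for the design of deterministic mechanisms. Maly (2021) studies whether axioms for ranking sets of objects are compatible, and obtains NEXP-hardness when the family of sets is represented succinctly. Our input is an explicitly listed graph.

We reduce from dependency quantified Boolean formulas, whose NEXP-completeness comes from the study of team games with incomplete information (Peterson et al., 2001). One step uses the classical encoding of consistent choices as an independent set, which goes back to Karp (1972).

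## 3. Problem setting

There is a set $\mathcal R$ of $m$ reviewers and a set $\mathcal P$ of $n$ papers. The *conflict graph* $\mathcal C$ is a bipartite graph on $(\mathcal R,\mathcal P)$. A reviewer is *eligible* for a paper if they are not adjacent in $\mathcal C$. We write $[n]=\{1,\dots,n\}$.

A *review graph* $\mathcal G$ assigns at most $\mu$ papers to each reviewer and at least $\lambda$ reviewers to each paper. As in Divide-and-Rank and in practice, reviewers receive only papers for which they are eligible. We take this as part of the definition.

Each reviewer reports a total ranking of her papers, and the list of reports is a *profile* $\boldsymbol\pi$. An *aggregation rule* $f$ is a deterministic map from profiles to total rankings of $\mathcal P$. The position of paper $p$ is $f_p(\boldsymbol\pi)\in[n]$, where position 1 is best. A *review process* is a pair $(\mathcal G,f)$. Definitions 3.1 and 3.2 are due to Xu et al. (2018).

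### 3.1 Strategyproofness

**Definition 3.1 (SP).** A process is *strategyproof* if $f_p(\boldsymbol\pi)=f_p(\boldsymbol\pi')$ whenever $\boldsymbol\pi$ and $\boldsymbol\pi'$ differ only in the report of one reviewer who has a conflict with $p$.

Changing reports one at a time gives the form we use throughout: *the position of a paper depends only on the reports of the reviewers eligible for it.* An eligible reviewer may influence a paper that she does not review.

### 3.2 Efficiency (unanimity)

Call a nonempty set $\mathcal P'\subset\mathcal P$ *unanimous* in a profile if every reviewer ranks all her papers from $\mathcal P'$ above all her other papers.

**Definition 3.2 (GU).** A process is *group unanimous* if the following holds for every profile and every unanimous set $\mathcal P'$. Whenever $p\in\mathcal P'$ and $p'\notin\mathcal P'$ share a reviewer, the output places $p$ above $p'$.

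We also use a much weaker measure of efficiency. A ground-truth ranking $\pi^*$ of $\mathcal P$ induces a *noiseless profile*, in which each reviewer reports the restriction of $\pi^*$ to her papers.

**Definition 3.3 (Agreement rate).** The *agreement rate* of a process is the probability, for uniformly random $\pi^*$, that the output on the noiseless profile orders every reviewer's papers as she does.

A GU process has agreement rate 1, because every nonempty proper initial segment of $\pi^*$ is unanimous in the noiseless profile.

**Definition 3.4 (Feasibility).** A conflict graph is *$(\lambda,\mu)$-feasible* if it admits a review process that is both SP and GU.

## 4. Positive Theoretical Results and Algorithm

We first record two elementary cases in which partitioning is enough. They mark the scope of the later lower bounds. All proofs are in Section 6.

**Proposition 4.1.**

1. If $\lambda=1$ or $\mu=1$, then $\mathcal C$ is feasible if and only if a review graph exists. This can be decided in polynomial time.
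2. If every paper has at most $D$ conflicts and $m\ge\lambda\lceil n/\mu\rceil+\mu D$, then $\mathcal C$ is feasible.

In both cases, as in Divide-and-Rank, each group of papers receives a fixed set of positions. We now construct processes in which papers move between groups according to the reports.

### 4.1 Seating games and their conflict graphs

**Definition 4.2 (Seating game).** A *seating game* $\mathcal S$ has $N$ rooms and $N$ guests. Room $i$ displays a bit $\beta_i$. Guest $j$ has a *view* $I_j\subseteq[N]$ and a set $A_{ji}\subseteq\{0,1\}$ for each $i\in I_j$. She *may enter* room $i$ if $i\in I_j$ and $\beta_i\in A_{ji}$.

A *strategy* gives each guest a room as a function of the bits in her view. It is *winning* if, for every $\beta\in\{0,1\}^N$, each guest may enter her room and each room receives exactly one guest.

Fix $\lambda,\mu\ge3$. We turn a game $\mathcal S$ into a conflict graph $\mathcal C(\mathcal S)$ with $n=11N$ papers.

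Each guest is one paper. Each room has ten papers of its own: three *anchors* $a,b_1,b_2$, two *movers* $c,d$, one *blocker*, and four *fillers*. The anchors and movers form the *core* of the room. Each room also has six reviewers $t,x,y,z,w,v$, whose eligibility is given in Table 1.

| Paper | Eligible reviewers of room $i$ |
|---|---|
| anchor $a$ of room $i$ | $t,x,z$ |
| anchors $b_1,b_2$ of room $i$ | $t,y,w$ |
| mover $c$ of room $i$ | $x,y,v$ |
| mover $d$ of room $i$ | $z,w,v$ |
| blocker of room $i$ | $x,v$ |
| fillers of room $i$ | $x,y,z,w,v$ |
| guest $j$ with $i\in I_j$ and $A_{ji}=\emptyset$ | $y$ |
| guest $j$ with $i\in I_j$ and $A_{ji}=\{0\}$ | $y,v$ |
| guest $j$ with $i\in I_j$ and $A_{ji}=\{1\}$ | $x,y,w$ |
| guest $j$ with $i\in I_j$ and $A_{ji}=\{0,1\}$ | $x,y,w,v$ |
| every other paper | none |

*Table 1: Eligibility in $\mathcal C(\mathcal S)$.*

Finally, each core paper has $\lambda-3$ *private* reviewers, and each other paper has $\lambda$. A private reviewer is eligible only for that one paper. All pairs not declared eligible are conflicts. The graph has $m=O(n)$ reviewers and can be built in polynomial time.

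### 4.2 The Seat-and-Rank algorithm

The *canonical review graph* gives each private reviewer her one paper. In every room it makes the assignments

$$
t:\{a,b_1,b_2\},\quad x:\{c,a\},\quad y:\{c,b_1,b_2\},\quad z:\{d,a\},\quad w:\{d,b_1,b_2\},\quad v:\{c,d\}. \tag{1}
$$

Every paper has exactly $\lambda$ reviewers, and every reviewer has at most three papers. Any two core papers of a room share a reviewer.

We summarize the reports in a room by five numbers:

- $X\in\{0,1\}$ and $Y\in\{0,1,2\}$ count the anchors that $x$ and $y$, respectively, rank above $c$.
- $Z\in\{0,1\}$ and $W\in\{0,1,2\}$ count the anchors that $z$ and $w$, respectively, rank above $d$.
- $V=0$ if $v$ ranks $c$ above $d$, and $V=1$ otherwise.

The algorithm reserves eleven consecutive positions for each room. From best to worst, we name them

$$
(0,0),\ (0,1),\ s_1,\ (1,0),\ (1,1),\ s_2,\ (2,0),\ (2,1),\ s_3,\ (3,0),\ (3,1). \tag{2}
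$$

The positions $(g,0)$ and $(g,1)$ form *gap* $g$.

> **Algorithm 1: Seat-and-Rank aggregation**
>
> *Input:* a winning strategy for $\mathcal S$ and a profile on the canonical review graph.
>
> In each room:
>
> 1. Put the anchors at $s_1,s_2,s_3$ in the order reported by $t$.
> 2. Put $c$ at $(X+Y,V)$, put $d$ at $(Z+W,1-V)$, and put the blocker at $(3-3X,V)$.
> 3. Define the *seat* of the room. It is $(2,V)$ if $Y=0$, and $(1,V)$ if $Y=2$. If $Y=1$, it is $(g,0)$, where $g$ is the unique element of $\{X,X+2\}\setminus\{W,W+1\}$.
> 4. Leave the seat empty and put the fillers, in a fixed order, at the four remaining positions.
> 5. Set the room's bit to 1 if $Y=1$, and to 0 otherwise.
>
> Then put each guest at the seat of the room that the strategy chooses for her.

**Theorem 4.3.** Let $\lambda,\mu\ge3$. If $\mathcal S$ has a winning strategy, then Seat-and-Rank is well defined. Together with the canonical review graph, it is SP and GU for $\mathcal C(\mathcal S)$.

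**Remark.** When the bit is 0, the seat can be located from the reports of $y$ and $v$. When the bit is 1, it can be located from the reports of $x$, $y$ and $w$. Thus a fixed conflict graph expresses a permission that varies with the reports. The main step of the lower bound is that no other SP and GU process can get around these permissions.

## 5. Negative Theoretical Results

Table 2 summarizes the lower bounds and compares them with the easy cases.

| Task | Assumption | Result | Reference |
|---|---|---|---|
| Decide feasibility | fixed $\lambda,\mu\ge3$ | NEXP-complete | Theorem 5.1 |
| Distinguish feasibility from a vanishing agreement rate | fixed $\lambda,\mu\ge3$ | NEXP-hard | Theorem 5.3 |
| Run an SP and GU process on every feasible graph | fixed $\lambda,\mu\ge3$ | impossible in polynomial time | Theorem 5.4 |
| Decide feasibility | $\lambda=1$ or $\mu=1$ | polynomial time | Proposition 4.1 |

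*Table 2: Summary of results.*

### 5.1 Impossibility of an efficiently checkable characterization

**Theorem 5.1.** For every fixed $\lambda,\mu\ge3$, deciding whether a conflict graph is $(\lambda,\mu)$-feasible is NEXP-complete under polynomial-time many-one reductions. The same holds if the review graph is also given and only the aggregation rule is to be chosen.

Call a property of conflict graphs *checkable* if it belongs to NP. The partition condition of Xu et al. is checkable. So is the existence of any decomposition or obstruction that has polynomial size and can be verified in polynomial time.

**Corollary 5.2.** Fix $\lambda,\mu\ge3$. Every checkable sufficient condition for feasibility misses infinitely many feasible graphs. Every checkable sufficient condition for infeasibility misses infinitely many infeasible graphs.

### 5.2 Hardness under weaker notions of efficiency

Group unanimity constrains the rule on every profile, including those on which reviewers disagree. The next result shows that the hardness survives a drastic relaxation.

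**Theorem 5.3.** Fix $\lambda,\mu\ge3$ and $\varepsilon\in(0,1)$. Given a conflict graph with $n$ papers, it is NEXP-hard to distinguish between the following cases:

1. Some review process is SP and GU.
2. Every SP review process has agreement rate at most $\exp(-n^{1-\varepsilon})$.

In particular, existence remains NEXP-hard if GU is replaced by any axiom that GU implies and that guarantees a fixed positive agreement rate.

### 5.3 Feasible graphs with no efficient process

Our last result concerns graphs that are known to be feasible. Here EXP denotes deterministic exponential time.

**Theorem 5.4.** Fix $\lambda,\mu\ge3$ and a language $L\subseteq\{0,1\}^*$ in EXP. There are feasible conflict graphs $\mathcal C_1,\mathcal C_2,\dots$, with $\mathcal C_\nu$ constructible in time polynomial in $\nu$, and a polynomial-time procedure with the following property. For every SP and GU process $(\mathcal G,f)$ on $\mathcal C_\nu$, given $\mathcal G$ and $\xi\in\{0,1\}^\nu$, the procedure decides whether $\xi\in L$ using $O(1)$ evaluations of $f$.

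Consequently, for a suitable $L$ there is $\gamma>0$ such that no deterministic algorithm, choosing the review graph and evaluating the rule in time $O(2^{n^\gamma})$, implements an SP and GU process on every $\mathcal C_\nu$.

## 6. Proofs

### 6.1 Proof of Proposition 4.1

If $\mu=1$, no two papers share a reviewer, so a constant rule is SP and GU. If $\lambda=1$, delete edges from a review graph until each paper has exactly one reviewer. Reserve a block of positions for each reviewer's papers and copy her ranking into it. This rule is SP and GU. The existence of a review graph is a bipartite flow problem, which proves the first part.

For the second part, split the papers into $\lceil n/\mu\rceil$ groups of size at most $\mu$. Give each group in turn $\lambda$ unused reviewers who are eligible for all its papers. This is possible because at most $\mu D+\lambda(\lceil n/\mu\rceil-1)$ reviewers are excluded at any step. Reserve a block of positions for each group and copy into it the ranking of the group's first reviewer.

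Each position now depends on one eligible reviewer, which gives SP. Two papers that share a reviewer lie in the same group, and the output orders them as one of their common reviewers does. This gives GU. ∎

### 6.2 Proof of Theorem 4.3

**The output is a ranking.** Fix a room. The second coordinate of $d$ differs from that of $c$ and the blocker. Also $3-3X\notin\{X,X+1,X+2\}$, so $c$ and the blocker are in different gaps. We check that the seat is free.

- If $Y=0$, then $c$ is in gap 0 or 1 and the blocker is in gap 0 or 3. So $(2,V)$ is free.
- If $Y=2$, then $c$ is in gap 2 or 3 and the blocker is in gap 0 or 3. So $(1,V)$ is free.
- If $Y=1$, neither $c$ nor the blocker is in gap $X$ or gap $X+2$. The set $\{X,X+2\}$ is a parity class of $\{0,1,2,3\}$, so it meets $\{W,W+1\}$ in exactly one element. Hence $g$ is well defined. Since $d$ is in gap $W$ or $W+1$, the position $(g,0)$ is free.

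Four positions remain for the fillers. The winning strategy sends exactly one guest to each seat.

**Strategyproofness.** The anchors depend only on $t$. Mover $c$ depends on $x,y,v$, and mover $d$ on $z,w,v$. The blocker depends on $x,v$, and the fillers on $x,y,z,w,v$. Table 1 allows all of these dependencies.

The room $i$ chosen for guest $j$ is determined by the reviewers $y$ of the rooms in $I_j$, who are all eligible for her. If $\beta_i=0$, then $0\in A_{ji}$, and the seat is determined by the eligible reviewers $y,v$ of room $i$. If $\beta_i=1$, then $1\in A_{ji}$, and the seat is determined by the eligible reviewers $x,y,w$.

**Group unanimity.** Two papers share a reviewer only if they are core papers of one room. Fix that room and a unanimous set $\mathcal P'$. Let $g$ be the number of the room's anchors in $\mathcal P'$. Reviewer $t$ ranks these anchors first, so they occupy $s_1,\dots,s_g$.

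Each anchor is compared with $c$ by exactly one of $x,y$. If $c\in\mathcal P'$, every anchor ranked above $c$ belongs to $\mathcal P'$, so $X+Y\le g$. If $c\notin\mathcal P'$, every anchor in $\mathcal P'$ is ranked above $c$, so $X+Y\ge g$. The same holds for $d$ and $Z+W$.

Thus the core papers in $\mathcal P'$ lie in or before gap $g$, and the other core papers lie in or after it. The only case left is that both movers are in gap $g$ and exactly one belongs to $\mathcal P'$. Reviewer $v$ ranks that one first, and within a gap the algorithm follows $v$. ∎

### 6.3 Proof of Theorem 5.1

We use two lemmas. The first is a converse to Theorem 4.3 and needs some notation.

Let $(\mathcal G,f)$ be any SP process on $\mathcal C(\mathcal S)$. Each core paper has exactly $\lambda$ eligible reviewers, so $\mathcal G$ contains all the assignments in (1). The six reviewers of a room may also have been assigned non-core papers.

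Fix an order on the non-core papers. Call a profile *standard* if:

- every reviewer ranks her non-core papers last, in this fixed order; and
- in every room, $t,y,w$ all rank $b_1$ above $b_2$.

The standard reports of a room are determined by its *state* $(T,X,Y,Z,W,V)$, where $T\in\{1,2,3\}$ is the rank that $t$ gives to $a$. All 216 states are possible, and the states of different rooms can be chosen independently. A private reviewer has only one possible report. By SP, the positions of a room's core depend only on the six reports in that room.

A state is *linear* if the six reports, restricted to the core, agree with a single ranking of the five core papers. That ranking is unique, since any two core papers share a reviewer. The process is *faithful* if, whenever a room is in a linear state, the output orders its core by this ranking.

Every SP and GU process is faithful. Indeed, given a room in a linear state, put all other rooms in linear states too. This does not move the given core. The resulting profile is noiseless for the ranking that lists the cores one after another and then the non-core papers. By GU, the output agrees with every report.

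**Lemma 6.1.** Let $(\mathcal G,f)$ be a faithful SP process on $\mathcal C(\mathcal S)$. Let $Q_i$ be the set of positions held by a core paper of room $i$ in at least one state. Then $Q_1,\dots,Q_N$ partition $[n]$.

Moreover, for $\beta\in\{0,1\}^N$, let $\boldsymbol\pi^\beta$ be the standard profile in which room $i$ has state

$$
(T,X,Y,Z,W,V)=\begin{cases}(1,0,0,0,1,0)&\text{if }\beta_i=0,\\ (1,0,1,0,0,0)&\text{if }\beta_i=1.\end{cases}
$$

Sending guest $j$ to the room $i$ with $f_j(\boldsymbol\pi^\beta)\in Q_i$ is a winning strategy for $\mathcal S$.

The second lemma shows that seating games are hard. A *dependency quantified Boolean formula* (DQBF) $\Phi$ consists of:

- universal variables $u_1,\dots,u_k$;
- existential variables $e_1,\dots,e_h$, with dependency sets $D_1,\dots,D_h\subseteq[k]$;
- a conjunction of clauses over these variables.

A *solution* is a list of Boolean functions $e_j(u)$, with $e_j$ depending only on the coordinates in $D_j$, that satisfies every clause for every $u\in\{0,1\}^k$. Deciding whether a solution exists is NEXP-complete (Peterson et al., 2001; see Cheng et al., 2025, for the clausal form).

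**Lemma 6.2.** From a DQBF $\Phi$ one can construct in polynomial time a seating game $\mathcal S_\Phi$ that has a winning strategy if and only if $\Phi$ has a solution.

The construction also provides a polynomial-time map $u\mapsto\beta(u)$ and, for each $j\in[h]$, a guest called *prover $j$* and a room named $e_j$. For every winning strategy, the following functions solve $\Phi$: set $e_j(u)=1$ exactly when prover $j$ enters room $e_j$ at $\beta(u)$.

The lemmas are proved in Sections 6.3.1 and 6.3.2.

If $\Phi$ has a solution, then Lemma 6.2 and Theorem 4.3 show that $\mathcal C(\mathcal S_\Phi)$ is feasible with the canonical review graph. If $\mathcal C(\mathcal S_\Phi)$ is feasible with any review graph, then Lemmas 6.1 and 6.2 give a solution of $\Phi$. This proves hardness of both versions of the problem.

For membership in NEXP, guess the review graph, if it is not given, and the full table of $f$. The table has at most $(n!)^m$ rows. Check SP over all pairs of rows, and GU over all rows and all subsets of papers. This takes time $2^{\mathrm{poly}(m,n)}$. ∎

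#### 6.3.1 Proof of Lemma 6.1

All profiles in this proof are standard. We repeatedly use the following consequence of SP.

> $(\ast)$ Suppose paper $p$ holds some position. Then no other paper can be brought to that position by changing only reports of reviewers who are ineligible for $p$.

**Step 1: The anchors of a room hold a fixed set of positions.** Reviewer $t$ is eligible only for the three anchors. Changing $T$ therefore moves no other paper, and the *set* of anchor positions does not depend on $T$.

First take $X=Y=Z=W=V=0$, and let this set be $s_1<s_2<s_3$. For each $T$ the state is linear, with $c,d$ followed by the anchors. Faithfulness puts $a$ at $s_T$.

The position of $a$ depends only on $(T,X,Z)$. So whenever $X=Z=0$, paper $a$ visits all of $s_1,s_2,s_3$ as $T$ varies. The set of anchor positions in all these states is therefore $\{s_1,s_2,s_3\}$, and $b_1,b_2$ hold the two positions other than $s_T$.

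The positions of $b_1,b_2$ depend only on $(T,Y,W)$. So they hold the two positions other than $s_T$ in *every* state. As $T$ varies they visit all three positions. Hence the set of anchor positions is always $\{s_1,s_2,s_3\}$.

**Step 2: Each $Q_i$ has exactly eleven positions.** Say that a position outside $\{s_1,s_2,s_3\}$ is in gap $g$ of the room if exactly $g$ of $s_1,s_2,s_3$ precede it.

Given $X,Y,V$, rank the core as follows. List the first $Y$ of $b_1,b_2$, then the two movers in the order given by $V$, then the rest of $b_1,b_2$. Put $a$ at the very front if $X=1$ and at the very end if $X=0$. This gives a linear state with $Z=X$ and $W=Y$. By faithfulness and Step 1, both movers lie in gap $X+Y$, in the order given by $V$.

The sum $X+Y$ takes all four values $0,1,2,3$. So $Q_i$ contains the three anchor positions and at least two positions in each gap, and $|Q_i|\ge11$.

The sets $Q_i$ are pairwise disjoint. Otherwise we could choose the states of two rooms so that two core papers hold the same position. Since $n=11N$, the sets partition $[n]$, and each has exactly two positions in each of its gaps. Name the positions of $Q_i$ in increasing order as in (2). They need not be consecutive.

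The position of $c$ depends only on $(X,Y,V)$, and that of $d$ only on $(Z,W,V)$. The linear states above realize every value of each triple. Therefore, in every state,

$$
c\text{ is at }(X+Y,V)\qquad\text{and}\qquad d\text{ is at }(Z+W,1-V). \tag{3}
$$

**Step 3: Each $Q_i$ holds exactly one guest, and the blocker's position is forced.** By $(\ast)$, a paper with no eligible reviewer in room $i$ never holds a position in $Q_i$. So the ten papers of each room always lie in that room's own set, and its eleventh position is held by a guest.

Reviewers $y,z,w$ are ineligible for the blocker. Fix $X,V$ and vary $Y,Z,W$. By (3), mover $d$ visits all four positions $(g,1-V)$, and mover $c$ visits $(X,V)$, $(X+1,V)$ and $(X+2,V)$. The anchors hold $s_1,s_2,s_3$. By $(\ast)$, only one position is left, so in every state

$$
\text{the blocker is at }(3-3X,V). \tag{4}
$$

**Step 4: A guest lies only in a room that she may enter.** Consider $\boldsymbol\pi^\beta$ and a guest who may not enter room $i$ at $\beta$.

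Suppose $\beta_i=1$. By Table 1, her eligible reviewers in room $i$ are among $y,v$. Keep $Y=1$ and $V=0$, and vary $X,Z,W$. By (3) and (4):

- $c$ visits $(1,0)$ and $(2,0)$;
- the blocker visits $(0,0)$ and $(3,0)$;
- $d$ visits all four positions $(g,1)$.

Suppose $\beta_i=0$. Her eligible reviewers in room $i$ are among $x,y,w$. Keep $X=Y=0$ and $W=1$, and vary $Z,V$. Then:

- $c$ visits both positions of gap 0;
- the blocker visits both positions of gap 3;
- $d$ visits all four positions of gaps 1 and 2.

In either case the anchors hold the other three positions of $Q_i$. By $(\ast)$, the guest is not in $Q_i$.

Steps 3 and 4 show that at every $\beta$ the guests are sent bijectively to rooms they may enter. Finally, guest $j$ has no eligible reviewer in any room outside $I_j$. Her position at $\boldsymbol\pi^\beta$, and hence her room, depends only on the bits in $I_j$. ∎

#### 6.3.2 Proof of Lemma 6.2

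Let $\Phi$ have $q$ clauses. By repeating clauses we may assume $q\ge3$.

Define a graph $\Gamma$ whose vertices are the $2k$ universal literals and the $q$ clauses. Join $u_i$ to $\neg u_i$, join every two clauses, and join each clause to the universal literals that it contains. Let $E$ be the edge set.

The vertices are covered by $k+1$ cliques, so an independent set has size at most $k+1$. The independent sets of size $k+1$ are exactly the sets

$$
\{\text{the universal literals true under }u\}\cup\{K\}, \tag{5}
$$

where $u\in\{0,1\}^k$ and $K$ is a clause with no universal literal true under $u$.

**Rooms.** There is one room for each edge of $\Gamma$, one for each vertex of $\Gamma$, and one for each of the $2h$ existential literals. There are also $|E|+h-k-q$ *spare* rooms. This number is nonnegative because $|E|\ge k+\binom q2\ge k+q$.

The bit of an edge room names one endpoint as the *winner* of the edge. For the edge $\{u_i,\neg u_i\}$, bit 1 names $u_i$. The bits of all other rooms have no effect on who may enter. Let $\beta(u)$ give the room $\{u_i,\neg u_i\}$ the bit $u_i$, for each $i$, and give every other room the bit 0.

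**Guests.** There are four kinds, and each may enter only the rooms listed.

- For each edge $\eta$ and each endpoint $\alpha$ of $\eta$, there is an *edge guest* $(\eta,\alpha)$. She may enter room $\eta$ exactly when $\alpha$ wins $\eta$. She may always enter room $\alpha$ and the spare rooms.
- There are $k$ *substitutes*. They may always enter every vertex room and every spare room.
- For each existential literal $\ell$, there is a *literal guest*. She may always enter room $\ell$, the room of any clause containing $\ell$, and the spare rooms.
- For each $j\in[h]$, there is a *prover*. She may always enter rooms $e_j$ and $\neg e_j$.

The view of prover $j$ consists of her two rooms and the edge rooms $\{u_i,\neg u_i\}$ with $i\in D_j$. All other guests see every room. There are $2|E|+k+3h$ guests and equally many rooms.

**From a solution to a strategy.** Given $\beta$, read $u$ from the rooms $\{u_i,\neg u_i\}$. Prover $j$ enters the room of whichever of $e_j,\neg e_j$ is true under the solution at $u$. Her view suffices for this. The room of each false existential literal is filled by its literal guest. Each edge room is filled by the edge guest of its winner.

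Call a vertex *undefeated* if it wins all its edges. Any other vertex $\alpha$ loses some edge $\eta$, and we fill room $\alpha$ with the unused guest $(\eta,\alpha)$.

The undefeated vertices form an independent set. If there are at most $k$ of them, fill their rooms with substitutes. Otherwise they form a set (5), for the same $u$. The clause $K$ then contains a true existential literal, whose literal guest is still unused. She enters room $K$, and the substitutes fill the other $k$ rooms.

All rooms except the spare ones are now filled. No remaining guest is a prover, so the remaining guests may fill the spare rooms. We make every choice above by a fixed rule, which the non-provers can follow because they see all the bits.

**From a strategy to a solution.** Fix a winning strategy and define $e_j(u)$ as in the statement. By the choice of the prover's view, it depends only on the coordinates in $D_j$.

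Fix $u$ and a clause $K$ with no universal literal true under $u$. Let $J$ be the independent set (5). Modify $\beta(u)$ so that every edge meeting $J$ is won by its endpoint in $J$. The edges $\{u_i,\neg u_i\}$ already have this property, so no bit seen by a prover changes.

Consider the seating at the modified bits. For $\alpha\in J$, each guest $(\eta,\alpha)$ must be in room $\eta$, because nobody else may enter it. The $k+1$ rooms of $J$ are therefore filled by substitutes and literal guests. There are only $k$ substitutes, so the guest of some existential literal $\ell$ fills one of these rooms. That room must be $K$, and $\ell$ occurs in $K$.

Only the corresponding prover is left to fill room $\ell$. She enters the same room at $\beta(u)$, so $\ell$ is true at $u$. Hence $K$ is satisfied. ∎

### 6.4 Proof of Corollary 5.2

The nondeterministic time hierarchy theorem gives $\mathrm{NP}\ne\mathrm{NEXP}$ (see Arora and Barak, 2009, Chapter 3). By Theorem 5.1, feasibility is not in NP.

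If feasibility were in coNP, then $\mathrm{NP}\subseteq\mathrm{NEXP}\subseteq\mathrm{coNP}$. Taking complements would give $\mathrm{NP}=\mathrm{coNP}$, and so $\mathrm{NP}=\mathrm{NEXP}$. Hence infeasibility is not in NP either.

Adding finitely many graphs to a property in NP keeps it in NP. Both statements follow. ∎

### 6.5 Proof of Theorem 5.3

Given a DQBF $\Phi$, let $n_0$ be the number of papers in $\mathcal C(\mathcal S_\Phi)$. Put

$$
\delta=\frac1{(6\mu)!},\qquad M=(n_0/\delta)^{\lceil1/\varepsilon\rceil}.
$$

Take $M$ copies of $\mathcal C(\mathcal S_\Phi)$, and give each reviewer a conflict with every paper of every other copy. The resulting graph has $n=Mn_0$ papers and polynomial size.

If $\Phi$ has a solution, run Seat-and-Rank on each copy and concatenate the rankings. This process is SP. It is GU because papers from different copies share no reviewer.

Suppose $\Phi$ has no solution, and take any SP process. For each copy, consider the positions that its papers hold in at least one profile. The positions of a copy's papers depend only on its own reviewers, so these $M$ sets are pairwise disjoint. Each has at least $n_0$ elements, and hence exactly $n_0$. Renumbering each set in increasing order gives an SP process on each copy.

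By Lemmas 6.1 and 6.2, none of these processes is faithful. So each copy has a room and a linear state in which the output misorders the core.

The six reviewers of this room review at most $6\mu$ papers in total. With probability at least $\delta$, a uniformly random $\pi^*$ orders these papers with the core first, in the ranking of that state, and then the non-core papers in their fixed order. In this event the six reports are those of the state. The positions of the core depend on no other reports, so some pair of core papers is inverted. That pair shares a reviewer, and the output contradicts her.

The events for different copies are independent, since they concern the relative orders of disjoint sets of papers. The agreement rate is therefore at most $(1-\delta)^M\le\exp(-\delta M)$. Finally, $M^\varepsilon\ge n_0/\delta$ gives

$$
\delta M\ge n_0M^{1-\varepsilon}\ge n^{1-\varepsilon}.
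$$

This proves the theorem. ∎

### 6.6 Proof of Theorem 5.4

We use the standard tableau encoding of a computation. Take a deterministic one-tape machine for $L$. For a suitable polynomial $\kappa=\kappa(\nu)$, we may assume that on inputs of length $\nu$ it runs on a circular tape of $2^\kappa$ cells and halts within $2^\kappa-1$ steps with its head on cell 0. After halting, its configuration stays fixed.

Let $F(\xi,\tau,i)$ be the content of cell $i$ at time $\tau$ on input $\xi$, including the machine's state if the head is there. This is a bit string of constant length. A fixed local rule determines $F(\xi,\tau+1,i)$ from the contents of cells $i-1,i,i+1$ at time $\tau$.

Define a DQBF $\Phi_\nu$ with four blocks of universal variables $\theta^j=(\xi^j,\tau^j,i^j)$, for $j=0,1,2,3$. For each $j$ there is a block $F^j$ of existential variables depending on $\theta^j$. One more existential variable $e_1$ depends on $\xi^0$. Impose the following conditions.

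1. For $j=1,2,3$, if $\theta^0=\theta^j$, then $F^0=F^j$.
2. If $\tau^0=0$, then $F^0$ is the initial content of cell $i^0$ on input $\xi^0$.
3. If $\tau^0>0$ and $\theta^j=(\xi^0,\tau^0-1,i^0+j-2)$ for $j=1,2,3$, with cell indices taken modulo $2^\kappa$, then $F^0$ follows from $F^1,F^2,F^3$ by the local rule.
4. If $(\tau^0,i^0)=(2^\kappa-1,0)$, then $e_1=1$ exactly when $F^0$ contains the accepting state.

A circuit constructible in polynomial time checks these conditions. Convert it to clauses by adding, for each gate, an existential variable that depends on all universal variables.

The true tableau gives a solution. Conversely, in any solution, condition 1 makes $F^0,\dots,F^3$ the same function. Conditions 2 and 3 make this function equal to $F$, by induction on time. Condition 4 then makes $e_1$ the indicator of $\xi^0\in L$.

Let $\mathcal C_\nu=\mathcal C(\mathcal S_{\Phi_\nu})$. It is feasible by Lemma 6.2 and Theorem 4.3. Let $(\mathcal G,f)$ be any SP and GU process on it, and let $i$ be the room named $e_1$. Given $\mathcal G$, we can write down standard profiles in polynomial time.

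Evaluate $f$ once for each of the 216 states of room $i$ to find $Q_i$. Choose any assignment $u$ of the universal variables with $\xi^0=\xi$, and evaluate $f$ at $\boldsymbol\pi^{\beta(u)}$. By Lemmas 6.1 and 6.2, prover 1 lies in $Q_i$ if and only if $\xi\in L$.

For the last statement, the deterministic time hierarchy theorem provides $L\in\mathrm{EXP}$ that cannot be decided in time $2^{O(\nu)}$. Choose $\gamma>0$ such that the number $n$ of papers in $\mathcal C_\nu$ satisfies $n^\gamma\le\nu$ for all large $\nu$. An implementation running in time $O(2^{n^\gamma})$ would decide $L$ in time $2^{O(\nu)}$, a contradiction. ∎

## 7. Discussion

For deterministic processes with $\lambda,\mu\ge3$, we have determined the complexity of recognizing the conflict graphs that permit strategyproof and group unanimous review. The sufficient condition behind Divide-and-Rank can be widened, but no checkable widening is also necessary, and no polynomial-time algorithm covers every feasible graph. Our proof uses unanimity only on sets of five papers. The rest of the difficulty comes from assigning distinct positions to papers that must ignore different reports.

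Several questions remain open.

- What is the complexity when $\min\{\lambda,\mu\}=2$? These are the only loads not covered by Proposition 4.1 and Theorem 5.1.
- If the review graph is prescribed, for example by expertise, is it still hard to decide whether an SP and GU rule exists when each reviewer has a bounded number of conflicts? Our reduction needs dense conflicts.
- What happens for randomized rules, if only the distribution of a paper's position must be unaffected by conflicting reviewers? The disjointness argument in Lemma 6.1 does not apply to them.
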